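# A Short Proof of Convergence and Privacy for CodedPrivateML

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it take to prove that CodedPrivateML converges and hides its training data? We give a self-contained proof of the main theorem of So, Güler and Avestimehr from polynomial interpolation, Taylor's formula and the triangle inequality. The privacy guarantee is proved as stated. The convergence guarantee is false on a literal reading, as we show by example. We prove a corrected form with the same step size, rate and recovery threshold, for every polynomial degree and every precision. The published right-hand side follows once the polynomial is accurate and the rounding is fine.

## I. Introduction

CodedPrivateML [1] lets a data owner train a logistic regression model on $N$ untrusted workers, each handling a $1/K$ fraction of the load. The data and the weights are rounded and hidden by Lagrange coding [2], and the sigmoid is replaced by a polynomial of degree $r$. Theorem 1 of [1] makes two claims for $N\ge(2r+1)(K+T-1)+1$. The loss approaches its minimum at rate $O(1/J)$ in $J$ rounds, up to a rounding term, and any $T$ workers learn nothing about the data. This paper asks: *How little is needed to prove these two claims?*

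The proof in [1] is the only one we know of. Ours is simpler in three places.

1. **Privacy is one bijection.** The masks correspond one-to-one to the shares of a coalition. This replaces the MDS lemma of [2], the separate entropy calculations for data and weights, and the data-processing inequality.
2. **Convergence is one deterministic inequality.** It holds for an arbitrary step direction and telescopes directly. The passage from the estimated gradient to the norm of the true gradient and back disappears, as does the limit $r\to\infty$.
3. **The variance bound is a triangle inequality.** It needs no covariance matrix and no moment lemma from [3].

The complete proof occupies Appendices A–C.

The statement in [1] needs three corrections. Its average divides $J+1$ iterates by $J$. It omits the error of the polynomial approximation, which its proof discards by taking $r$ arbitrarily large. Its variance constant also lacks a factor. Section V shows that each of these can make the published inequality fail, so that inequality cannot be proved for all parameters. Theorem 1 below is the corrected statement for all parameters. Corollary 1 recovers the published right-hand side at a finite degree, and also proves the boundedness of the iterates that [1] assumes.

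### A. Other related works

The ideas behind the first two steps are classical. The bijection is Shamir's argument [4] in the packed form of Franklin and Yung [5]. The follow-up paper [6] notes that Lagrange encoding is packed secret sharing, and takes its privacy from [2]. Tang et al. [7] give a short masking argument for a single encoding, which still relies on the MDS lemma.

Our Lemma 2 is the standard inequality for inexact gradient steps. It underlies the bounds of Schmidt, Le Roux and Bach [8], Atchadé, Fort and Moulines [9, Theorem 3], and Bubeck [10, Theorem 6.3]. We reprove it in full.

The product estimator for polynomials comes from ZipML [3], whose authors observe that a higher degree increases the variance and that finer rounding compensates. Zhou et al. [11] analyze polynomial gradient approximations for training under homomorphic encryption, and confine the iterates by adding a barrier term to the objective. Corollary 1 leaves the objective unchanged, but its constants are less explicit.

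## II. System Model

A master holds a dataset $\mathbf X\in\mathbb R^{m\times d}$ and labels $\mathbf y\in\{0,1\}^m$. Training uses a rounded dataset $\overline{\mathbf X}\ne0$ with rows $\mathbf x_1,\dots,\mathbf x_m$. Put $\ell(z)=\ln(1+e^z)$, so that $\ell'$ is the sigmoid $s$ and $0<\ell''\le\frac14$. The cross entropy and its gradient are

$$
C(\mathbf w)=\frac1m\sum_{i=1}^m\big(\ell(\mathbf x_i\cdot\mathbf w)-y_i\,\mathbf x_i\cdot\mathbf w\big),
\qquad
\nabla C(\mathbf w)=\frac1m\overline{\mathbf X}^{\top}\big(s(\overline{\mathbf X}\mathbf w)-\mathbf y\big).
$$

As in [1], convergence is measured against a minimizer $\mathbf w^*$ of $C$, and the step size is

$$
\eta=1/L,\qquad L=\tfrac14\|\overline{\mathbf X}\|_2^2 .
$$

The workers follow the protocol, but up to $T$ of them may pool what they receive. The step size is used only by the master. All other parameters of the protocol are public and fixed in advance.

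## III. The CodedPrivateML Protocol

We recall the protocol of [1]. Barred quantities are real numbers, and the scaling to integers is written out.

### A. Quantization

Fix integers $l_x,l_w\ge0$ and put $\delta=2^{-l_w}$. Rounding each entry of $\mathbf X$ to the nearest multiple of $2^{-l_x}$ gives $\overline{\mathbf X}$.

In round $t=0,\dots,J-1$, the master makes $r$ rounded copies $\overline{\mathbf w}^{(t),1},\dots,\overline{\mathbf w}^{(t),r}$ of the weights $\mathbf w^{(t)}$. These are the columns of $\overline{\mathbf W}^{(t)}$. Every coordinate of every copy is rounded independently to one of the two adjacent multiples of $\delta$, with probabilities that preserve its mean. Each rounding error therefore has absolute value at most $\delta$ and variance at most $\delta^2/4$.

### B. Encoding

Fix a prime $p$ and distinct points $\beta_1,\dots,\beta_{K+T}\in\mathbb F_p$. Fix also distinct points $\alpha_1,\dots,\alpha_N\in\mathbb F_p\setminus\{\beta_1,\dots,\beta_K\}$.

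To *encode* $K$ integer matrices of equal size, the master draws $T$ fresh, independent, uniform matrices over $\mathbb F_p$, called *masks*. It forms the polynomial of degree less than $K+T$ whose values at $\beta_1,\dots,\beta_{K+T}$ are the $K$ matrices modulo $p$, followed by the masks. Worker $i$ receives the value at $\alpha_i$ as its *share*.

The dataset is split into $K$ equal row blocks $\overline{\mathbf X}_k$. The matrices $2^{l_x}\overline{\mathbf X}_k$ are encoded once, giving a polynomial $u$ and shares $\widetilde{\mathbf X}_i$. In round $t$, the master encodes $K$ copies of $2^{l_w}\overline{\mathbf W}^{(t)}$, giving a polynomial $v_t$ and shares $\widetilde{\mathbf W}^{(t)}_i$.

### C. Polynomial Approximation and Local Computation

The sigmoid is replaced by $\hat s(z)=\sum_{k=0}^r c_kz^k$. The coefficients are rational, so that they can be scaled to integers. For a matrix $\mathbf B$ with columns $\mathbf b_1,\dots,\mathbf b_r$, define

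$$
\bar s(\mathbf A,\mathbf B)=\sum_{k=0}^r c_k\prod_{j\le k}(\mathbf A\mathbf b_j),
\qquad
f(\mathbf A,\mathbf B)=\mathbf A^{\top}\bar s(\mathbf A,\mathbf B),
$$

where the products are entrywise. Choose a positive integer $M$ for which $F(\mathbf A,\mathbf B)=Mf(2^{-l_x}\mathbf A,2^{-l_w}\mathbf B)$ has integer coefficients. The total degree of $F$ is at most $2r+1$. Worker $i$ returns $F(\widetilde{\mathbf X}_i,\widetilde{\mathbf W}^{(t)}_i)$, computed in $\mathbb F_p$.

### D. Decoding and Model Update

The master interpolates $h=F(u,v_t)$ from the replies. It lifts $\sum_{k\le K}h(\beta_k)$ to the integer vector with entries of least absolute value, and divides by $M$. Calling the result $\mathbf f^{(t)}$, it sets

$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac\eta m\big(\mathbf f^{(t)}-\overline{\mathbf X}^{\top}\mathbf y\big).
$$

As in [1], convergence requires a field large enough that there is *no overflow*. This means that the entries of $Mf(\overline{\mathbf X},\overline{\mathbf W}^{(t)})$ are always less than $(p-1)/2$ in absolute value.

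## IV. Theoretical Results

Call $R>0$ a *range* if $|\mathbf x_i\cdot\mathbf v|\le R$ for all $i$ whenever $\mathbf v$ is $\mathbf w^*$, an iterate, or a rounded copy. A run of $J$ rounds has finitely many outcomes, so a range always exists. Given a range, put

$$
\varepsilon=\max_{|z|\le R}|\hat s(z)-s(z)|,
\qquad
\Lambda=\sum_{k=1}^r k|c_k|R^{k-1}.
$$

Write $\mathbb E_t$ for expectation given everything before round $t$. The first lemma concerns the gradient estimate

$$
\mathbf g^{(t)}=\frac1m\overline{\mathbf X}^{\top}\big(\bar s(\overline{\mathbf X},\overline{\mathbf W}^{(t)})-\mathbf y\big).
$$

**Lemma 1.** *In every round:*

- *(Mean)* $\ \mathbb E_t\mathbf g^{(t)}=\frac1m\overline{\mathbf X}^{\top}\big(\hat s(\overline{\mathbf X}\mathbf w^{(t)})-\mathbf y\big)$.
- *(Variance)* $\ \mathbb E_t\|\mathbf g^{(t)}-\mathbb E_t\mathbf g^{(t)}\|^2\le\sigma^2$, *where* $\sigma^2=L\Lambda^2\,2^{-2l_w}\|\overline{\mathbf X}\|_F^2/m^2$.

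The proof is in Appendix A. The second lemma involves no randomness.

**Lemma 2.** *For any $\mathbf w,\mathbf g\in\mathbb R^d$, the point $\mathbf w^+=\mathbf w-\eta\mathbf g$ satisfies*

$$
C(\mathbf w^+)-C(\mathbf w^*)\le
\frac{\|\mathbf w-\mathbf w^*\|^2-\|\mathbf w^+-\mathbf w^*\|^2}{2\eta}
+\langle\nabla C(\mathbf w)-\mathbf g,\ \mathbf w^+-\mathbf w^*\rangle. \tag{1}
$$

The proof is in Appendix B. The two lemmas lead to the main result.

**Theorem 1.** *Run CodedPrivateML for $J\ge1$ rounds from any $\mathbf w^{(0)}$, with $\eta=1/L$ and $N\ge(2r+1)(K+T-1)+1$ workers.*

- *(Convergence) If there is no overflow, then*

$$
\mathbb E\Big[C\Big(\frac1J\sum_{t=1}^J\mathbf w^{(t)}\Big)\Big]-C(\mathbf w^*)
\le\frac{\|\mathbf w^{(0)}-\mathbf w^*\|^2}{2\eta J}+\eta\sigma^2+2R\varepsilon. \tag{2}
$$

  *Here $\sigma^2$ is the constant of Lemma 1, or any other bound on the variances in that lemma.*

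- *(Privacy) For every distribution of $\mathbf X$ and every set $\mathcal T$ of at most $T$ workers,*

$$
I\big(\mathbf X;\ \widetilde{\mathbf X}_{\mathcal T},\{\widetilde{\mathbf W}^{(t)}_{\mathcal T}\}_{0\le t<J}\big)=0 .
$$

The proof is in Appendix C.

**Remark 1.** The argument in [1] treats $\varepsilon$ as zero. Under that idealization, (2) is its bound in terms of the variance, with identical coefficients. The right-hand side as published is

$$
\frac{\|\mathbf w^{(0)}-\mathbf w^*\|^2}{2\eta J}+\eta\sigma_0^2,
\qquad
\sigma_0^2=\frac{\|\overline{\mathbf X}\|_F^2}{2^{-2l_w}m^2}. \tag{3}
$$

Since $\sigma^2=L\Lambda^2\,16^{-l_w}\sigma_0^2$, inequality (2) gives the bound (3), with no idealization, whenever $2L\Lambda^2\le16^{l_w}$ and $4R\varepsilon\le\eta\sigma_0^2$.

**Remark 2.** The proof also covers linear regression. Take $\ell(z)=z^2/2$, $\hat s(z)=s(z)=z$ and $L=\|\overline{\mathbf X}\|_2^2$, so that $\varepsilon=0$ and $\Lambda=1$.

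The polynomial must be accurate on a range, while the range depends on the iterates that the polynomial produces. In [1] this circularity is avoided by assuming bounded iterates. Lemma 2 makes that assumption unnecessary.

**Corollary 1.** *Fix $\overline{\mathbf X}$, $\mathbf y$, $\mathbf w^{(0)}$ and $\tau>0$. There are $R,\varepsilon_0>0$ with the following property. Take any $\hat s$ within $\varepsilon_0$ of $s$ on $[-R,R]$, and any $N\ge(2r+1)(K+T-1)+1$. Take $l_w$ sufficiently large, and then $p$ sufficiently large. For all $J$ simultaneously, there is no overflow, $R$ is a range, and*

$$
\mathbb E\Big[C\Big(\frac1J\sum_{t=1}^J\mathbf w^{(t)}\Big)\Big]-C(\mathbf w^*)
\le\frac{\|\mathbf w^{(0)}-\mathbf w^*\|^2}{2\eta J}+\tau .
$$

*In particular, the choice $\tau=\eta\|\overline{\mathbf X}\|_F^2/m^2\le\eta\sigma_0^2$ gives the published bound (3).*

Such polynomials exist by the Weierstrass theorem. The proof is in Appendix D.

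## V. Counterexamples

We now show that each of the three corrections is needed. The derivation in [1] suggests that the factor $2^{-2l_w}$ in (3) was meant to be in the numerator. That makes (3) smaller, so the examples refute this reading as well.

In each example $K=1$, and $p$ is large enough to prevent overflow. All $m$ rows equal one integer vector $\mathbf x$, and a fraction $\theta$ of the labels equal $1$. All entries of $\bar s$ then coincide, and we treat $\bar s$ as a scalar. With $z=\mathbf x\cdot\mathbf w$,

$$
C=\ell(z)-\theta z,
\qquad
z^{(t+1)}=z^{(t)}-\frac4m(\bar s-\theta),
\qquad
\eta\sigma_0^2=\frac{4^{l_w+1}}{m^2}.
$$

**The average.** The statement in [1] evaluates $C$ at $\frac1J\sum_{t=0}^J\mathbf w^{(t)}$, which agrees with our average when $\mathbf w^{(0)}=0$. Fix any $\hat s$ and $l_w$. Take $\mathbf x=1$, $\theta=3/4$, $w^{(0)}=w^*=\ln3$ and $J=1$. As $m\to\infty$, the point $w^{(0)}+w^{(1)}$ tends to $2\ln3$ uniformly over the outcomes. Its expected excess loss has a positive limit, while (3) tends to $0$.

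**The approximation error.** Fix any $l_w$ and any degree-one fit $\hat s(z)=\frac12+cz$ with $c>0$. Take $\mathbf x=1$, $w^{(0)}=0$ and $m>4c$. The recursion for the mean is linear, and $\mathbb E\,w^{(t)}\to(\theta-\frac12)/c$.

For $\theta=3/4$ and $\theta=9/10$, these limits are $1/(4c)$ and $2/(5c)$, whereas the minimizers are $\ln3$ and $2\ln3$. So for at least one of the two values of $\theta$, the limit is not the minimizer. By Jensen's inequality, the lower limit as $J\to\infty$ of the left side of (2) is at least a positive constant independent of $m$. The left side therefore exceeds (3) when $m$ and then $J$ are large.

**The variance.** Raising the degree does not rescue (3). Fix any $l_w$ and any even $m$. Take $\theta=\frac12$, $J=1$, $\mathbf x=(a,-a)$ with $A=a\delta>2$, and $\mathbf w^{(0)}=\mathbf w^*=(\delta/2,\delta/2)$.

The numbers $z_j=\mathbf x\cdot\overline{\mathbf w}^{(0),j}$ are independent. They equal $-A,0,A$ with probabilities $\frac14,\frac12,\frac14$. Put $H=\mathbb E|\bar s-\frac12|$. Both $z_j$ and $\operatorname{sgn}z_j$ have mean zero, so for $1\le k\le r$,

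$$
|c_k|(A/2)^k=\Big|\mathbb E\Big[(\bar s-\tfrac12)\prod_{j\le k}\operatorname{sgn}z_j\Big]\Big|\le H .
$$

Summing a geometric series gives $\hat s(1)-\hat s(0)\le 2H/(A-2)$. If $\hat s$ is within $0.01$ of $s$ at $0$ and $1$, then $\hat s(1)-\hat s(0)\ge\frac15$, and hence $H\ge(A-2)/10$. The excess loss is $\ln\cosh(z/2)\ge|z|/2-\ln2$, so

$$
\mathbb E\,C(\mathbf w^{(1)})-C(\mathbf w^*)\ge\frac{A-2}{5m}-\ln2 .
$$

The bound (3) equals $4^{l_w+1}/m^2$. For large $a$, one dataset thus violates it for all such polynomials of all degrees.

The variance calculation in [1] treats the errors in different rows as uncorrelated, but the rows share their rounded weights. For $r=1$ the variance in this example is $c_1^2a^4\delta^2$, which is exactly the $\sigma^2$ of Lemma 1.

## VI. Conclusion and Discussion

Interpolation gives both the decoding and the privacy of CodedPrivateML. One inequality for inexact gradient steps gives its convergence and keeps its iterates bounded. The trade-off between $K$, $T$ and $N$ found in [1] is unaffected by the corrections.

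The corrected bound shows that the precision must be chosen after the polynomial, since the rounding term $\eta\sigma^2$ equals $\Lambda^22^{-2l_w}\|\overline{\mathbf X}\|_F^2/m^2$. A natural next step is to choose $\hat s$ so as to balance $\varepsilon$ against $\Lambda$ for a given field size.

## Appendix

### A. Proof of Lemma 1

Fix a row $i$, and put $z=\mathbf x_i\cdot\mathbf w^{(t)}$ and $z_j=\mathbf x_i\cdot\overline{\mathbf w}^{(t),j}$. Given the past, the $z_j$ are independent, with mean $z$ and standard deviation at most $\delta\|\mathbf x_i\|/2$.

(Mean) Entry $i$ of $\bar s$ is $\bar s_i=\sum_kc_kz_1\cdots z_k$, whose mean is $\hat s(z)$ by independence.

(Variance) Replacing the factors $z_j$ by $z$ one at a time gives

$$
|\bar s_i-\hat s(z)|\le\sum_{k=1}^r|c_k|R^{k-1}\sum_{j\le k}|z_j-z|. \tag{4}
$$

By the triangle inequality in mean square, $\bar s_i$ has standard deviation at most $\Lambda\delta\|\mathbf x_i\|/2$. Therefore

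$$
\mathbb E_t\|\mathbf g^{(t)}-\mathbb E_t\mathbf g^{(t)}\|^2
\le\frac{\|\overline{\mathbf X}\|_2^2}{m^2}\sum_{i=1}^m\frac{\Lambda^2\delta^2\|\mathbf x_i\|^2}{4}=\sigma^2. \qquad\blacksquare
$$

### B. Proof of Lemma 2

Since $0\le\ell''\le\frac14$, Taylor's formula gives, for all $\mathbf v$,

$$
0\le C(\mathbf v)-C(\mathbf w)-\langle\nabla C(\mathbf w),\mathbf v-\mathbf w\rangle
\le\frac{\|\overline{\mathbf X}(\mathbf v-\mathbf w)\|^2}{8m}\le\frac{\|\mathbf v-\mathbf w\|^2}{2\eta}.
$$

The upper bound at $\mathbf v=\mathbf w^+$ and the lower bound at $\mathbf v=\mathbf w^*$ give

$$
C(\mathbf w^+)-C(\mathbf w^*)\le\langle\nabla C(\mathbf w),\mathbf w^+-\mathbf w^*\rangle+\frac\eta2\|\mathbf g\|^2 .
$$

Expanding $\|\mathbf w-\mathbf w^*\|^2=\|(\mathbf w^+-\mathbf w^*)+\eta\mathbf g\|^2$ shows that this is (1). $\blacksquare$

### C. Proof of Theorem 1

(Convergence) The polynomial $h=F(u,v_t)$ has degree at most $(2r+1)(K+T-1)<N$, and worker $i$ returns $h(\alpha_i)$. So the replies determine $h$. Moreover, $\sum_{k\le K}h(\beta_k)\equiv Mf(\overline{\mathbf X},\overline{\mathbf W}^{(t)})\pmod p$. Without overflow the lift is exact, and hence $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta\mathbf g^{(t)}$.

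Apply Lemma 2 to this step, and put $\mathbf n=\mathbb E_t\mathbf g^{(t)}-\mathbf g^{(t)}$. By Lemma 1, the inner product in (1) equals

$$
\frac1m\sum_{i=1}^m(s-\hat s)(\mathbf x_i\cdot\mathbf w^{(t)})\ \mathbf x_i\cdot(\mathbf w^{(t+1)}-\mathbf w^*)
\ +\ \langle\mathbf n,\mathbf w^{(t+1)}-\mathbf w^*\rangle .
$$

The first term is at most $2R\varepsilon$. Since $\mathbb E_t\mathbf n=0$ and $\mathbf w^{(t+1)}=\mathbb E_t\mathbf w^{(t+1)}+\eta\mathbf n$, the second has conditional mean $\eta\,\mathbb E_t\|\mathbf n\|^2\le\eta\sigma^2$. Take expectations in (1) and average over $t=0,\dots,J-1$. The squared distances telescope, and the convexity of $C$ gives (2).

(Privacy) Enlarge $\mathcal T$ so that $|\mathcal T|=T$. Consider any one encoding, of the data or of the weights. Condition on $\mathbf X$ and on everything generated before its masks are drawn. This fixes the values of the encoding polynomial at $\beta_1,\dots,\beta_K$.

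A polynomial of degree less than $K+T$ with these values can take arbitrary values at any $T$ further points, and is determined by them. This applies both to $\beta_{K+1},\dots,\beta_{K+T}$ and to $\{\alpha_i\}_{i\in\mathcal T}$. Hence the map from the masks to the shares of $\mathcal T$ is a bijection, and these shares are uniform.

Each new tuple of shares is thus uniform given $\mathbf X$ and all earlier shares. So the whole sequence is uniform given $\mathbf X$, and is therefore independent of $\mathbf X$. $\blacksquare$

### D. Proof of Corollary 1

Let $\mathcal A$ be the translate of the row space of $\overline{\mathbf X}$ through $\mathbf w^{(0)}$. The steps $-\eta\mathbf g^{(t)}$ preserve $\mathcal A$. Adding a suitable vector of $\ker\overline{\mathbf X}$ to $\mathbf w^*$ gives a minimizer $\mathbf w^\circ\in\mathcal A$ with $\overline{\mathbf X}\mathbf w^\circ=\overline{\mathbf X}\mathbf w^*$. Put $\Delta_t=\|\mathbf w^{(t)}-\mathbf w^\circ\|$.

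Since $C$ is strictly convex on $\mathcal A$, the minimum $\mu$ of $C-C(\mathbf w^\circ)$ on the unit sphere of $\mathcal A$ around $\mathbf w^\circ$ is positive. By convexity,

$$
C(\mathbf v)-C(\mathbf w^\circ)\ge\mu\|\mathbf v-\mathbf w^\circ\|
\qquad\text{for }\mathbf v\in\mathcal A\text{ with }\|\mathbf v-\mathbf w^\circ\|\ge1 .
$$

Combine this with (1), applied to the minimizer $\mathbf w^\circ$. For a step from $\mathbf w^{(t)}\in\mathcal A$ without overflow, we obtain

$$
\|\mathbf g^{(t)}-\nabla C(\mathbf w^{(t)})\|\le\mu
\quad\Longrightarrow\quad
\Delta_{t+1}\le\max\{1,\Delta_t\}. \tag{5}
$$

Put $\rho=\max\{1,\Delta_0\}$, and choose

$$
R\ge\big(\|\mathbf w^\circ\|+\rho+\sqrt d\,\big)\max_i\|\mathbf x_i\|,
\qquad
0<\varepsilon_0\le\min\Big\{\frac{\mu}{4\sqrt L},\ \frac{\tau}{4R}\Big\}.
$$

Given $\hat s$, take $l_w$ so large that $\Lambda R\delta\le\varepsilon_0$ and $\eta\sigma^2\le\tau/2$. Then take $p$ with $(p-1)/2>M(1+2\varepsilon_0)\sum_i\|\mathbf x_i\|$.

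Suppose that $\mathbf w^{(t)}\in\mathcal A$ and $\Delta_t\le\rho$. Every rounded copy is within $\delta\sqrt d$ of $\mathbf w^{(t)}$. In the notation of Appendix A, we therefore have $|z|,|z_j|\le R$ and $|z_j-z|\le R\delta$. By (4),

$$
|\bar s_i-s(z)|\le\Lambda R\delta+\varepsilon\le2\varepsilon_0 .
$$

It follows that round $t$ has no overflow, and that $\|\mathbf g^{(t)}-\nabla C(\mathbf w^{(t)})\|\le4\sqrt L\,\varepsilon_0\le\mu$. Hence $\mathbf w^{(t+1)}\in\mathcal A$, and (5) gives $\Delta_{t+1}\le\rho$.

By induction, overflow never occurs and $R$ is a range for every $J$. Theorem 1 now applies with $\eta\sigma^2+2R\varepsilon\le\tau$. $\blacksquare$

These parameters can be fixed without looking at the data, as the privacy model requires. Given $m$, $d$, $l_x$, $\mathbf w^{(0)}$ and a public bound on the entries of $\mathbf X$, there are finitely many pairs $(\overline{\mathbf X},\mathbf y)$. Each choice above can be made to serve all pairs with $\overline{\mathbf X}\neq0$ for which $C$ has a minimizer.
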